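# Scaling Laws for Associative Memories with an Irreducible Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Memorization models explain scaling laws by counting. A model with $P$ weights holds about $P$ facts, so Zipf data with exponent $\alpha$ give a loss of order $P^{-(\alpha-1)}$, whatever the architecture. We show that the architecture changes the exponent when a fixed share of the data never repeats and has uncertain labels. Among all models whose logits are polynomials of degree $k$ in the weights, the best exponent $a_k$ of the excess cross-entropy is given by
$$\frac1{a_k}=\frac1{\alpha-1}+\frac1k .$$
The lower bound allows arbitrary features and unbounded real weights. An outer-product memory with random embeddings matches it up to a constant, jointly in model size and sample size. For $k=1$, the parameter and data exponents coincide for every $\alpha$, which gives the Chinchilla allocation. With a threshold on the output of the same memory, gradient flow reaches the exponent $\alpha-1$, and so beats every model of bounded degree.

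## 1 Introduction

The loss of a language model with $P$ weights trained on $T$ tokens is commonly fitted by $E+AP^{-a}+BT^{-b}$. The two exponents come out close to each other, so that compute-optimal training grows $T$ roughly in proportion to $P$ (Hoffmann et al., 2022). One would like to know what sets these exponents, and whether a better architecture can raise them.

Cabannes, Dohmatob and Bietti (2024) study a matrix that stores Zipf-distributed associations as outer products. For its classification error they find $a=\alpha-1$ and $b=1-1/\alpha$. Their labels are deterministic, so $E=0$. They also discuss higher-order, thresholded and normalized memories, and observe that the ReLU memory pays for its larger capacity with more parameters. Later work confirmed that linear and nonlinear memories both hold about $P$ facts, up to logarithms (Nichani et al., 2024). By this measure, nonlinearity does not affect the scaling law.

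We show that it does when $E>0$. Storing a fact perturbs the logits of other inputs. An input with a certain label absorbs the perturbation in its margin. An input with an uncertain label has one correct predictive distribution, and any departure from it adds to the loss. This cost can stop memorization long before the memory is full.

We prove three results.

- We determine, up to constants, the optimal scaling law for models of each degree $k$ in the weights (Theorems 1 and 2).
- We show that label noise alone lowers the exponent of the matrix memory when the number of labels grows with the dimension (Theorem 3).
- We prove that gradient flow on a thresholded memory recovers the exponent $\alpha-1$, although its linearization cannot exceed $1-1/\alpha$ (Theorem 4).

**Related work.** The exponents $1-1/\alpha$ and $\alpha-1$ go back to Hutter (2021) and Michaud et al. (2023). For matrix memories, Barnfield et al. (2026) and Giorlandino et al. (2026) find the sharp storage capacity, and Kim et al. (2026) compare optimizers. Enoch and Dohmatob (2026) allow stochastic labels under the squared loss, and Tsiolis et al. (2026) treat the cross-entropy for mixtures with orthogonal means. Both obtain the width exponent $\alpha-1$. Equal parameter and data exponents are known in random-feature regression (Bahri et al., 2021; Maloney et al., 2022). Farné et al. (2026) study the joint learning of a rule and its exceptions. Allen-Zhu and Li (2024) observe that junk data reduce the knowledge stored by transformers.

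Our main inequality, Lemma 1, has two precursors. For linear models under the squared loss, Muthukumar et al. (2019) show that interpolating $n$ noisy points costs about $n/P$. The rate $(n/P)^k$ is also the false positive rate of a Bloom filter with $k$ probes (Bloom, 1970). We take the idea of multiplying query polynomials and counting dimensions from the bit-probe lower bounds of Radhakrishnan, Sen and Venkatesh (2000). We add a randomization that handles real weights and average error with no loss in the exponent. To our knowledge, the exponents $a_k$ and the resulting separation are new.

## 2 Model for Facts and Background

**The data.** Let $\nu$ be the law of a pair $(X,Y)$, where $X$ lies in a standard Borel space and has no atoms, and $Y\in[M]$. Write $r(y|x)>0$ for the conditional law of the label and $H$ for its conditional entropy. Set
$$\gamma=\mathbb E[1-r(Y|X)]>0 .$$
Draw *facts* $(X_i,Y_i)_{i\ge1}$ independently from $\nu$. For $\alpha>1$, let $p_i=C_\alpha i^{-\alpha}$ be the Zipf probabilities. Given the facts, we observe $T$ independent samples from
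$$(1-\lambda)\sum_{i\ge1}p_i\,\delta_{(X_i,Y_i)}+\lambda\,\nu,\qquad \lambda\in[0,1/2]. \tag{1}$$
This is a species sampling model (Pitman, 1996). The facts recur and are worth memorizing. The second component, the *background*, represents contexts that occur only once.

**The models and their loss.** A predictor $g$ maps an input to $M$ logits. Let $\ell(s,y)=\log\sum_z \exp(s_z)-s_y$. The cross-entropy of $g$ under (1) is $\lambda H+\mathcal R(g)$, where $\lambda H$ is irreducible and
$$\mathcal R(g)=(1-\lambda)\sum_i p_i\,\ell(g(X_i),Y_i)+\lambda\mathcal J(g),\qquad \mathcal J(g)=\mathbb E_X\,\mathrm{KL}\big(r(\cdot|X)\,\|\,\mathrm{softmax}\,g(X)\big). \tag{2}$$

**Definition 1 (Degree).** A *model of degree $k$ with $P$ weights* is a family $(g_\theta)_{\theta\in\mathbb R^P}$ in which each logit $g_\theta(x)_y$ is a polynomial in $\theta$ of degree at most $k$. Its coefficients are arbitrary measurable functions of $(x,y)$. They may depend on $\nu,\alpha,\lambda$, but not on the facts.

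Degree one covers matrix memories with any fixed embeddings, random features, hashed tables of logits, and the linearization of any network. Higher degrees cover Taylor expansions of networks, polynomial activations, and stacks of bilinear or linear-attention layers.

For the upper bounds we use *random embeddings*. Each input carries a unit vector $e_x\in\mathbb R^d$, and under $\nu$ the vector $e_X$ is uniform and independent of $(r(\cdot|X),Y)$. For a matrix $A\in\mathbb R^{M\times d}$ with rows $a_y$, and a link $\phi:\mathbb R\to\mathbb R$, put
$$g_A(x)_y=\log r(y|x)+\phi(a_y^\top e_x). \tag{3}$$
The rule $r$ is supplied for free, so all $P=Md$ weights serve memorization. When $r$ is uniform and $\phi(s)=s$, this is the memory $u_y^\top We_x$ of Cabannes et al. Indeed, if the unembeddings $u_y$ are linearly independent, the vectors $a_y=W^\top u_y$ are unconstrained.

## 3 Scaling laws with polynomial models

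| Model | Best loss as a function of $P$ | Compute-optimal allocation |
|---|---|---|
| Any fixed degree, $\lambda=0$ | $P^{-(\alpha-1)}$ | $T\asymp P^{\alpha}$ |
| Degree $1$, $\lambda>0$ | $P^{-(1-1/\alpha)}$ | $T\asymp P$ |
| Degree $k$, $\lambda>0$ | $P^{-k(\alpha-1)/(k+\alpha-1)}$ | $T\asymp P^{k\alpha/(k+\alpha-1)}$ |

*Table 1: Scaling laws for fixed $M$ and $\lambda$. Finite data add $T^{-(1-1/\alpha)}$ in each row. Compute is measured by $PT$.*

**Where does the extra loss come from?** Heuristically, a sum of $n$ outer products gives a fresh input scores of variance about $n/P$. Raising the scores to the power $k$ keeps the stored signal and reduces this variance to $(n/P)^k$. The loss is then
$$n^{1-\alpha}+\lambda(n/P)^k ,$$
where the first term counts the omitted facts. The two terms balance at $n=m_*$, where
$$m_*=(P^k/\lambda)^{1/(k+\alpha-1)},\qquad n_*=\min\{m_*,\,P,\,T^{1/\alpha}\},$$
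and $n_*$ also accounts for capacity and for finite data. We now show that no model of degree $k$ has a better trade-off.

### 3.1 A lower bound for all architectures

A polynomial model that responds strongly to many random points must also respond to a fresh one.

**Lemma 1 (Interference).** *Let $Z,Z_1,\dots,Z_n$ be i.i.d., and let $G(\theta,z)$ be a polynomial of degree at most $k$ in $\theta\in\mathbb R^P$ with measurable coefficients. Let $m$ be an integer with $1\le m\le n/2$. With probability at least $1-2^{1-m}$, every $\theta$ such that $|G(\theta,Z_i)|\ge1$ for at least $2m$ indices $i$ satisfies*
$$v(\theta):=\mathbb E_Z\min\{G(\theta,Z)^2,1\}\ \ge\ \frac{m}{48n}\left(\frac{km}{\mathrm e\,(P+km)}\right)^{k}.$$

The truncation at $1$ is needed because the cross-entropy grows only linearly in large logits, and so does not control their second moment.

**Theorem 1 (Lower bound).** *There is $c=c(\alpha,k,\gamma)>0$ such that, for every $\nu$, every model of degree $k$ with $P$ weights, and every estimator $\hat\theta$ based on $T$ samples,*
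$$\mathbb E\,\mathcal R(g_{\hat\theta})\ \ge\ c\,\Psi_k,\qquad \Psi_k:=\Big(\frac{\lambda}{P^k}\Big)^{\frac{\alpha-1}{k+\alpha-1}}+P^{-(\alpha-1)}+T^{-(1-1/\alpha)} .$$
*The first two terms, multiplied by $c$, also bound $\mathbb E\inf_\theta\mathcal R(g_\theta)$ from below.*

The constant does not depend on the number of labels or on the input space. Nothing is assumed about the size or the precision of the weights.

### 3.2 A matching memory scheme

List the pairs seen at least twice in decreasing order of their counts, breaking ties by first appearance. Call them $(x_{(j)},y_{(j)})$. With $n=\lfloor n_*\rfloor$, store the first $n$ of them, or all of them if there are fewer:
$$\hat A=\sum_{j\le n}(n/j)^{1/4}\,\mathbf 1_{y_{(j)}}\,e_{x_{(j)}}^\top . \tag{4}$$
Here $\mathbf 1_y\in\mathbb R^M$ is the one-hot vector of $y$.

**Theorem 2 (Upper bound).** *Assume random embeddings, and take $\phi(s)=s^k$ in (3). This is a model of degree $k$ with $P=Md$ weights, and*
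$$\mathbb E\,\mathcal R(g_{\hat A})\le C(\alpha,k,M)\,\Psi_k .$$

For fixed $M$ and $\lambda>0$, the optimal law is therefore $P^{-a_k}+T^{-(1-1/\alpha)}$. Each additional degree strictly improves the exponent, and no finite degree reaches $\alpha-1$. Balancing the two terms gives the last column of Table 1.

For $k=1$ and $\lambda\ge P^{1-\alpha}$, the law reads
$$\Psi_1\asymp\min\{T,\ P/\lambda\}^{-(1-1/\alpha)} .$$
One weight is then worth about $1/\lambda$ samples, for every Zipf exponent. The dependence on $\lambda$ also quantifies data filtering. For every fixed degree, the rate $P^{-(\alpha-1)}$ returns exactly when the background share falls to $O(P^{1-\alpha})$.

### 3.3 Noisy labels

The same effect occurs without a background when the facts themselves are uncertain. Let token $i$ have probability $p_i$, a uniform embedding $e_i$ on the unit sphere and a uniform label $Y_i$, all independent. Replace its label by a uniform one with probability $\eta$, so that $p(y|i)=(1-\eta)\mathbb 1\{y=Y_i\}+\eta/M$. The excess cross-entropy of the matrix memory is
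$$\mathcal K(A)=\sum_ip_i\,\mathrm{KL}\big(p(\cdot|i)\,\|\,\mathrm{softmax}(Ae_i)\big).$$

**Theorem 3 (Noisy labels).** *Fix $\eta\in(0,1/10]$. There are $c,C,d_0>0$, depending only on $\alpha$ and $\eta$, such that for $d\ge d_0$ and $4\le M\le d$,*
$$c\,(dM^{1/\alpha})^{-(\alpha-1)}\ \le\ \mathbb E\inf_A\mathcal K(A)\ \le\ C(\log M)^2\,(dM^{1/\alpha})^{-(\alpha-1)} .$$

For $M=d$ the matrix has $d^2$ weights, and counting suggests a loss of $d^{-2(\alpha-1)}$. With any fixed noise level in this range, the best matrix only achieves $d^{-(\alpha-1/\alpha)}$, up to logarithms. It can shield about $d$ tokens from interference, and the others act as a background of mass $d^{1-\alpha}$.

## 4 Optimization-based memorization beyond polynomials

In this section the embeddings are random, $r$ is uniform and $M$ is fixed.

**Gradient flow with a threshold.** Let $\epsilon=d^{-\alpha}$. Take any $C^2$ link such that
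$$\phi(0)=0,\qquad \epsilon\le\phi'\le1,\qquad \phi'=\epsilon\ \text{ on }[-1,1],\qquad \phi'=1\ \text{ outside }[-2,2]. \tag{5}$$
This is a smooth, leaky soft threshold. It adds no weights.

**Theorem 4 (Gradient flow).** *Consider the model (3) with a link satisfying (5). Let $\dot A=-\nabla_A\mathcal R(g_A)$ and $A(0)=0$. There are $C,d_0$, depending only on $\alpha$ and $M$, such that for $d\ge d_0$, with probability at least $1-1/d$,*
$$\mathcal R(g_{A(t)})\le C\,d^{-(\alpha-1)}(\log d)^{5\alpha-4}\qquad\text{for all }t\ge d^{2\alpha}.$$

The objective is not convex, and no regularization or early stopping is used. The linearization of this model at initialization is the matrix memory. For fixed $\lambda>0$, Theorem 1 shows that any model linear in its weights needs about $d^{\alpha}$ weights, up to logarithms, to reach in expectation the loss obtained here with $Md$ weights.

**Layer normalization.** Cabannes et al. conjecture that normalization helps training by clipping the weights of stored associations. It also has a separate benefit: division is not a polynomial operation, so Theorem 1 does not apply.

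**Proposition 1 (Normalization).** *Let $M<d$, let the $u_y$ be distinct unit vectors, and set $g(x)_y=\beta\,u_y^\top We_x/\|We_x\|$ with $\beta>0$ and $0/0=0$. Almost surely,*
$$\inf_{\beta,W}\mathcal R(g)\le\log M\sum_{i\ge d}p_i .$$

The construction inflates the norm of unfamiliar inputs along a direction that no unembedding reads. Stolfo et al. (2024) found neurons that regulate confidence in this way in trained language models. For both models of this section, the exponent $\alpha-1$ cannot be improved (Appendix A.2).

## 5 Conclusion

In these models an irreducible loss changes the parameter exponent, because uncertain inputs pay for the interference of every stored fact. The degree of a model in its weights determines how small this cost can be. Linear models have equal parameter and data exponents. Higher degrees move the parameter exponent toward $\alpha-1$, and thresholds or normalization attain it.

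Three limits should be kept in mind. The constants in Theorems 2 and 4 depend on the number of labels. The joint law in $P$ and $T$ is attained by a counting estimator, while Theorem 4 concerns the population gradient, so the sample complexity of stochastic gradient descent is not addressed. Finally, transformers are not polynomial in their weights, and the results do not say which regime trained transformers occupy.

## A Proofs

Auxiliary notation is local to each subsection. Implied constants have the dependence stated in the corresponding theorem. Events of the form "there exists $\theta$" are projections of Borel sets, hence universally measurable. We often use that, for $e$ uniform on the unit sphere of $\mathbb R^d$,
$$\mathbb E\exp\langle w,e\rangle\le\exp\big(\|w\|^2/2d\big). \tag{6}$$

### A.1 Interference: proof of Lemma 1

Set $K=(\mathrm e(1+P/km))^k$ and $N=\lceil4\mathrm enK/m\rceil\le12nK/m$. Let $\mathcal B$ be the event that some $\theta$ has $|G(\theta,Z_i)|\ge1$ for $2m$ indices and $v(\theta)\le1/(4N)$. It suffices to show that $\mathbb P(\mathcal B)\le2^{1-m}$.

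**Hiding each point among decoys.** For each $i$, draw $N-1$ further independent copies of $Z$, and insert $Z_i$ among them at a uniform position $J_i\in[N]$. The resulting array $(Z_{ij})$ is i.i.d. and independent of $J=(J_i)$. Let $\mathcal F$ be the event that there are $\theta$ and $I\subset[n]$ with $|I|=m$ such that
$$G(\theta,Z_{iJ_i})^2>\frac12\sum_{j=1}^NG(\theta,Z_{ij})^2\qquad\text{for all }i\in I. \tag{7}$$

Fix values of $Z_1,\dots,Z_n$ in $\mathcal B$, together with a witness $\theta$ and $2m$ indices where $|G|\ge1$. Call a row *loud* if the sum of $G(\theta,\cdot)^2$ over its decoys is at least $1$. The sum of $\min\{G^2,1\}$ is then also at least $1$, so a row is loud with probability at most $Nv(\theta)\le1/4$.

By Markov's inequality, with probability at least $1/2$, at least $m$ of the $2m$ rows are not loud. These rows satisfy (7). Hence $\mathbb P(\mathcal B)\le2\,\mathbb P(\mathcal F)$.

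**Counting dimensions.** Now fix the array and a set $I$ of size $m$. Define a vector $h_\theta$ indexed by $j\in[N]^I$ through
$$h_\theta(j)=\prod_{i\in I}G(\theta,Z_{ij_i}).$$
It is a vector-valued polynomial in $\theta$ of degree at most $km$. All the $h_\theta$ therefore lie in the span of its coefficients, which has dimension at most $\binom{P+km}{km}\le K^m$. Let $\Pi$ be the orthogonal projector onto this span. It does not depend on $J$.

We have $h_\theta(j)^2\le\Pi_{jj}\|h_\theta\|^2$ and $\|h_\theta\|^2=\prod_{i\in I}\sum_{l=1}^NG(\theta,Z_{il})^2$. So (7) forces $\Pi_{jj}>2^{-m}$ at $j=(J_i)_{i\in I}$. This index is uniform, and the diagonal of $\Pi$ has average at most $(K/N)^m$. Markov's inequality and a union bound over $I$ give
$$\mathbb P(\mathcal F)\le\binom nm\Big(\frac{2K}N\Big)^m\le\Big(\frac{2\mathrm enK}{mN}\Big)^m\le2^{-m}.\qquad\square$$

### A.2 Lower bound: proof of Theorem 1

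**Lemma 2.** *Let $r,\pi$ be positive probability vectors and $b_y=\log(\pi_y/r_y)$. Then*
$$\sum_{y,z}r_yr_z\min\{(b_y-b_z)^2,1\}\le36\,\mathrm{KL}(r\|\pi).$$

*Proof.* The left side is at most $4\sum_yr_y\min\{b_y^2,1\}$. For every real $b$ we have $\min\{|b|,1\}\le3|\exp(b/2)-1|$. This gives the bound $36\sum_y(\sqrt{\pi_y}-\sqrt{r_y})^2$, and the last sum is at most $\mathrm{KL}(r\|\pi)$. $\square$

We bound the three terms of $\Psi_k$ separately. Give each fact a second label $Y_i'\sim r(\cdot|X_i)$, conditionally independent of $Y_i$. Then $\mathbb P(Y_i'\ne Y_i)=\gamma$.

Say that $\theta$ *recalls* fact $i$ if its loss on that fact is at most $0.3$. Since $0.3<\log(1+1/\mathrm e)$, the logit of $Y_i$ then exceeds every other logit by at least $1$. If $b$ of the first $n$ facts are not recalled, then
$$\mathcal R(g_\theta)\ge0.15\,b\,p_n. \tag{8}$$

**The interference term.** This term equals $m_*^{1-\alpha}$. If $m_*>P$ it is smaller than the second term, so assume $m_*\le P$. Let $m=\lceil m_*\rceil$, which lies in $[2,P]$, and let $n=\lceil16m/\gamma\rceil$. Apply Lemma 1 to $Z_i=(X_i,Y_i,Y_i')$ and
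$$G(\theta,(x,y,y'))=g_\theta(x)_y-g_\theta(x)_{y'}-\log\frac{r(y|x)}{r(y'|x)} .$$
Lemma 2 gives $v(\theta)\le36\,\mathcal J(g_\theta)$.

Call $i$ *eligible* if $Y_i'\ne Y_i$ and $r(Y_i'|X_i)\ge r(Y_i|X_i)$. By symmetry this has probability at least $\gamma/2$. By the Chernoff bound, at least $4m$ of the first $n$ indices are eligible, except with probability $\exp(-m)$. An eligible fact that is recalled has $G(\theta,Z_i)\ge1$.

Consequently, with probability at least $1-\exp(-m)-2^{1-m}\ge1/3$, every $\theta$ falls in one of two cases.

- At least $2m$ of the first $n$ facts are not recalled. Then $\mathcal R\gtrsim m^{1-\alpha}$ by (8).
- Lemma 1 applies to $\theta$. Then $\mathcal R\ge\lambda v(\theta)/36\gtrsim\lambda(m/P)^k$.

Both bounds are of order $m_*^{1-\alpha}$.

**The capacity term.** We use Warren's bound in the following form (Goldberg and Jerrum, 1995). If $b\ge P$, then $b$ polynomials of degree at most $k$ in $P$ variables realize at most $(8\mathrm ekb/P)^P$ sign vectors in $\{-1,0,1\}^b$.

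Choose an integer $L\ge6$ with $8\mathrm ekL\exp(-L/8)\le1/4$. Put $b=LP$ and $n=\lceil2b/\gamma\rceil$. With probability at least $1-\exp(-b/4)\ge3/4$, at least $b$ of the first $n$ indices have $Y_i\ne Y_i'$. Keep the first $b$ such indices, and condition on the inputs and on the unordered pairs $\{Y_i,Y_i'\}$. Which member of each pair is $Y_i$ is decided by independent fair coins.

A fixed sign vector for the $b$ logit differences favors $Y_i$ on at least $3b/4$ pairs with probability at most $\exp(-b/8)$. By a union bound, with overall probability at least $1/2$, every $\theta$ fails to recall at least $b/4$ of these facts. Then (8) gives $\mathcal R\gtrsim P^{1-\alpha}$.

This argument uses only the order of the logits. In both models of Section 4 that order is the order of $M$ linear functions of $e_x$. So those models also satisfy $\mathbb E\inf\mathcal R\gtrsim d^{1-\alpha}$.

**The data term.** A fact with $i\ge(2T)^{1/\alpha}$ is absent from the sample with probability at least $1-Tp_i\ge1/2$. Given its absence, it is independent of $\hat\theta$, so its expected loss is at least $H\ge\gamma$. Summing over these $i$ gives $\mathbb E\mathcal R\gtrsim T^{-1+1/\alpha}$. $\square$

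### A.3 Memory scheme: proof of Theorem 2

Condition on which samples come from the background and on the fact index of every other sample. Almost surely, the repeated pairs are exactly the facts drawn at least twice. Let $\rho(i)$ be the position of fact $i$ in the list, with $\rho(i)=\infty$ if it is not listed. The conditioning determines $\rho$ and leaves the facts i.i.d.

The squared weights in (4) sum to at most $2n$. At any fact or fresh input $(x,y)$, write
$$\hat Ae_x=q\mathbf 1_y+\xi ,$$
where $q$ is its own weight, which is zero if it is not stored. By (6), given $(x,y)$ and all labels, each coordinate of $\xi$ is sub-Gaussian with variance proxy $\sigma^2=2n/d\le2M$.

**Background and unstored facts.** Hoeffding's lemma gives, for any $s\in\mathbb R^M$,
$$\mathrm{KL}\big(r\,\|\,\mathrm{softmax}(\log r+s)\big)=\log\sum_yr_y\exp(s_y)-\sum_yr_ys_y\le\tfrac12\|s\|_\infty^2 . \tag{9}$$
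Hence $\mathbb E\mathcal J\lesssim\sigma^{2k}\lesssim(n/P)^k$. An unstored fact is independent of $\hat A$, so its expected loss is $H+\mathbb E\mathcal J\lesssim1$.

**Stored facts.** Consider the fact in position $j\le n$. Its weight is $q=(n/j)^{1/4}\ge1$. Let $r_*$ be the probability that $r$ gives to its label, and note that $\mathbb E[1/r_*]=M$.

If $\|\xi\|_\infty\le q/3$, the value of the link at the true label exceeds its other values by at least $(q/3)^k$. The loss is then at most $\exp(-(q/3)^k)/r_*$.

The complementary event has probability at most $2M\exp(-q^2/(36M))$. The loss is always at most $\log(1/r_*)+2(q+\|\xi\|_\infty)^k$, which has $L^2$ norm $O(q^k)$. By the Cauchy–Schwarz inequality, the expected loss is $O(q^{-4\alpha})=O((j/n)^\alpha)$.

Let $U_j=(1-\lambda)\sum_ip_i\mathbb 1\{\rho(i)>j\}$. The conditional expected loss on all facts is thus at most a constant times
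$$(1-\lambda)\sum_ip_i\min\Big\{\frac{\rho(i)}n,1\Big\}^{\alpha}=n^{-\alpha}\sum_{j=0}^{n-1}\big((j+1)^\alpha-j^\alpha\big)U_j . \tag{10}$$

**The mass outside the empirical top $j$.** We use a leave-one-out argument of Good–Turing type. Draw one more sample. Then $\mathbb EU_j$ is the probability that it is a fact with $\rho>j$. Let $c_i$ be the count of fact $i$ among all $T+1$ samples, and let $c_{(1)}\ge c_{(2)}\ge\cdots$ be the sorted counts.

Suppose that the last sample is fact $i$ and that $c_i>c_{(j+1)}+2$. This fact appears at least twice in the first $T$ samples. Every fact that appears there at least as often has a total count above $c_{(j+1)}$, and there are at most $j$ such facts. So $\rho(i)\le j$.

For $j\ge1$, the number of samples that are facts of count at most $c_{(j+1)}+2$ is at most
$$\sum_{l>j}c_{(l)}+j(c_{(j+1)}+2)\ \le\ 2\sum_{l>j/2}c_{(l)}+2j\ \le\ 2\sum_{i>j/2}c_i+2j .$$
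By exchangeability, $\mathbb EU_j\le2\sum_{i>j/2}p_i+2j/T$. This is $O(j^{1-\alpha})$ for $1\le j\le T^{1/\alpha}$.

Since $U_0\le1$, the expectation of (10) is $O(n^{1-\alpha})$. Altogether,
$$\mathbb E\mathcal R\lesssim n^{1-\alpha}+\lambda(n/P)^k\lesssim n_*^{1-\alpha}\le\Psi_k.\qquad\square$$

### A.4 Noisy labels: proof of Theorem 3

Let $K_i$ be the $i$-th divergence in $\mathcal K(A)$, and set $m=\lceil dM^{1/\alpha}\rceil\le Md$. Note that $d^{1-\alpha}\,m/(Md)\asymp m^{1-\alpha}$.

**Lower bound.** Draw independent uniform labels $Y_i'$. We will apply Lemma 1 to $Z_i=(e_i,Y_i,Y_i')$ and $G(A,(e,y,y'))=\langle a_y-a_{y'},e\rangle$, with $k=1$ and $P=Md$.

We first bound $v(A)$ in terms of $\mathcal K(A)$. Lemma 2, restricted to pairs of labels different from $Y_i$, gives
$$\frac1{M^2}\sum_{y,z}\mathbb 1\{Y_i\notin\{y,z\}\}\min\{\langle a_y-a_z,e_i\rangle^2,1\}\le\frac{36K_i}{\eta^2}. \tag{11}$$

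For a unit vector $w$ and labels $y,z$, consider the set of pairs $(e,y')$ with $y'\notin\{y,z\}$ and $\langle w,e\rangle^2\ge1/(4d)$. By the Paley–Zygmund inequality and $M\ge4$, it has probability at least $3/32$. These sets form a class of VC dimension $O(d)$.

For a class of VC dimension $V$, the expected uniform deviation between empirical and true probabilities on $n_0$ samples is $O(\sqrt{V/n_0})$ (Vershynin, 2018, Theorem 8.3.23). Take $n_0$ to be a large absolute multiple of $d$. With probability at least $7/8$, each of the sets then contains at least $n_0/16$ of the pairs $(e_i,Y_i)_{i\le n_0}$. On this event, for all $w\in\mathbb R^d$ and all $y,z$,
$$\frac1{n_0}\sum_{i\le n_0}\mathbb 1\{Y_i\notin\{y,z\}\}\min\{\langle w,e_i\rangle^2,1\}\ge\frac1{64}\min\Big\{\frac{\|w\|^2}d,1\Big\}\ge\frac1{64}\,\mathbb E_e\min\{\langle w,e\rangle^2,1\}.$$
Averaging (11) over $i\le n_0$ yields
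$$v(A)\lesssim\frac{\mathcal K(A)}{n_0\,p_{n_0}}\lesssim d^{\alpha-1}\mathcal K(A).$$

If $K_i<0.045$, Pinsker's inequality shows that the model gives $Y_i$ a probability above $3/4$. Then $G(A,Z_i)\ge1$ whenever $Y_i'\ne Y_i$. Among the first $n=12m$ indices, at least $4m$ have $Y_i'\ne Y_i$, except with probability $\exp(-m)$.

So, with probability at least $1/2$, every $A$ falls in one of two cases. Either $K_i\ge0.045$ for $2m$ indices $i\le n$, or Lemma 1 gives $v(A)\gtrsim m/(Md)$. In both cases $\mathcal K(A)\gtrsim m^{1-\alpha}$.

**Upper bound.** Let $h=\log(1+(1-\eta)M/\eta)\asymp\log M$, so that $\mathrm{softmax}(h\mathbf 1_{Y_i})=p(\cdot|i)$. Let $b=\lfloor d/2\rfloor$.

A $d\times b$ standard Gaussian matrix has least singular value at least $\sqrt d-\sqrt b-t$ with probability at least $1-2\exp(-t^2/2)$ (Vershynin, 2012, Corollary 5.35). Normalizing its columns shows that $(e_1,\dots,e_b)$ has least singular value at least $1/10$, except with probability $C\exp(-cd)$. In the exceptional case take $A=0$, which costs at most $\log M$. Otherwise, condition on $e_1,\dots,e_b$.

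Let $f_1,\dots,f_b$ be the dual basis in the span of $e_1,\dots,e_b$. Then $\|\sum_{j\in I}f_j\|^2\le100|I|$ for every $I\subset[b]$. Let $\Pi$ project onto the orthogonal complement of this span. For $b<j\le m$ with $\|\Pi e_j\|\ge1/2$, set $f_j=\Pi e_j/\|\Pi e_j\|^2$. For all other $j>b$, set $f_j=0$. An index $j\le m$ has $f_j=0$ with probability at most $C\exp(-cd)$. Define
$$A=h\sum_j\mathbf 1_{Y_j}f_j^\top .$$

For $i\le b$ we have $Ae_i=h\mathbf 1_{Y_i}$, so $K_i=0$. For $i>b$,
$$Ae_i=h\,\mathbb 1\{f_i\ne0\}\mathbf 1_{Y_i}+\xi,\qquad \xi=h\sum_{j\ne i}\langle f_j,e_i\rangle\mathbf 1_{Y_j}.$$
The vector $\xi$ is centered and independent of $Y_i$. Lowering one logit by $h$ raises the divergence by at most $h$. So the identity in (9) and Jensen's inequality give
$$\mathbb EK_i\le h\,\mathbb P(f_i=0)+\max_y\log\mathbb E\exp(\xi_y).$$

Given $e_i$, the terms of $\xi_y$ with $j>b$ are independent. Each such $f_j$ has norm at most $2$ and is rotation invariant in a subspace of dimension at least $d/2$. By (6), each term contributes a factor of at most $1+(\exp(4h^2/d)-1)/M$ to $\mathbb E\exp(\xi_y)$.

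For the terms with $j\le b$, integrate first over $e_i$, using (6), and then over their labels. Together they contribute at most $(1+(\exp(50h^2/d)-1)/M)^b$. For $d\ge d_0$ we have $50h^2\le d$, so $\log\mathbb E\exp(\xi_y)\le100h^2m/(Md)$. Therefore
$$\mathbb E\mathcal K(A)\lesssim d^{1-\alpha}\frac{h^2m}{Md}+hm^{1-\alpha}+h\exp(-cd)\lesssim h^2m^{1-\alpha}.\qquad\square$$

### A.5 Gradient flow: proof of Theorem 4

The gradient of $\mathcal R$ is bounded and Lipschitz. So the flow exists for all times, and $\mathcal R$ does not increase along it. Set
$$L=\log d,\qquad n=\lfloor c_0d/L^5\rfloor,\qquad t_1=\frac{n^\alpha}{4\epsilon}\le d^{2\alpha},\qquad N=\big\lceil d^{(2\alpha+1)/(\alpha-1)}\big\rceil .$$
The small constant $c_0$ is chosen below, and the constants $C$ do not depend on it. Note that $t_1\sum_{i>N}p_i\lesssim1/d$. It suffices to prove that $\mathcal R(g_{A(t_1)})\lesssim Ln^{1-\alpha}$.

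**Restricted isometry.** Write $e_i=e_{X_i}$, and let $B$ be the Gram matrix of $e_1,\dots,e_N$ minus the identity. If $\delta\in(0,1)$ and $d\ge C\delta^{-2}s\log(\mathrm eN/s)$, then with probability at least $1-2\exp(-c\delta^2d)$, all principal submatrices of $B$ of size at most $s$ have norm at most $\delta$ (Vershynin, 2012, Theorem 5.65). We take $s=3n$ and
$$\delta=C\sqrt{nL/d}\le C\sqrt{c_0}/L^2 .$$
The event has probability at least $1-1/d$. The rest of the proof is deterministic.

For $w\in\mathbb R^N$, put $\|w\|_*=\|w\|_2+\|w\|_1/\sqrt n$. Split $w$ into blocks of $n$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|w\|_*$. Hence, for every $I\subset[N]$ with $|I|\le2n$,
$$\|(Bw)_I\|_2\le\delta\|w\|_*,\qquad\Big\|\sum_iw_ie_i\Big\|\le2\|w\|_* . \tag{12}$$

**Coordinates of the flow.** Let $s_i=Ae_i$ and $\pi_i=\mathrm{softmax}\,\phi(s_i)$, with $\phi$ applied entrywise. Define $q_{iy}(0)=0$ and
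$$\dot q_{iy}=(1-\lambda)p_i\big(\mathbb 1\{y=Y_i\}-\pi_{iy}\big)\phi'(s_{iy}).$$
Each $q_{iy}$ is monotone: it increases if $y=Y_i$ and decreases otherwise. We have
$$a_y=\sum_{i\le N}q_{iy}e_i+b_y,$$
where $b_y$ collects the contributions of the background and of the facts beyond $N$. With $q_y=(q_{iy})_{i\le N}$, it follows for $i\le N$ that
$$s_{iy}=q_{iy}+\xi_{iy},\qquad\xi_{iy}=(Bq_y)_i+\langle b_y,e_i\rangle .$$

Define
$$S(t)=[n]\cup\Big\{i\le N:\max_{u\le t}\|s_i(u)\|_\infty>1\Big\}.$$
Let $\tau$ be the largest $t\le t_1$ such that $|S(t)|\le2n$ and $\|a_y(u)\|^2\le d/L^2$ for all $y$ and all $u\le t$. Both conditions are closed in $t$, so $\tau$ exists. Steps 1 to 4 show that $\tau=t_1$. Write
$$S=S(\tau),\qquad Q=\max_y\|q_y(\tau)\|_*,\qquad\xi_i^*=\max_{u\le\tau}\|\xi_i(u)\|_\infty .$$

**Step 1: the remainder is small.** The background contributes $\lambda\,\mathbb E[(1/M-\pi_y)\phi'(s_y)e]$ to $\dot a_y$, where $s=Ae$ and $\pi=\mathrm{softmax}\,\phi(s)$ for a uniform $e$. When $\|s\|_\infty\le1$, the integrand has norm $O(\epsilon^2)$. Up to time $\tau$, the opposite event has probability at most $2M\exp(-L^2/2)$, by (6). Therefore, for $u\le\tau$ and large $d$,
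$$\|b_y(u)\|\le Ct_1\Big(\epsilon^2+\exp(-L^2/2)+\sum_{i>N}p_i\Big)\le\frac18 ,$$
where we used $t_1\epsilon^2\le(n/d)^\alpha$.

**Step 2: the weights are controlled by the interference.** Let $i>n$. As long as $\|s_i\|_\infty$ has not exceeded $1$,
$$|q_{iy}|\le\epsilon t_1p_i\le\tfrac14(n/i)^\alpha . \tag{13}$$
So the indices outside $S$ contribute $O(\sqrt n)$ to $Q$.

Now take any $i\le N$. Since $|\phi(s)-s|\le2$, every $z\ne Y_i$ satisfies
$$\pi_{iz}\le\exp\big(\phi(s_{iz})-\phi(s_{iY_i})\big)\le\exp\big(4+2\xi_i^*-|q_{iz}|-|q_{iY_i}|\big)$$
up to time $\tau$. Hence $\frac{d}{dt}\exp|q_{iy}|\le M\exp(4+2\xi_i^*)$ for every $y$. Integrating gives $|q_{iy}|\le2\xi_i^*+CL$. Since $|S|\le2n$, we obtain
$$Q\le C\big(L\sqrt n+\|\xi^*_S\|_2\big). \tag{14}$$

**Step 3: the interference is controlled by the weights.** We claim that, for every $I\subset[N]$ with $|I|\le2n$,
$$\|\xi_I^*\|_2\le\tfrac14\sqrt{|I|}+C\delta LQ. \tag{15}$$
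Different coordinates may peak at different times, so we use the dyadic argument of Rademacher and Menshov.

Fix $y$. The function $\|q_y(t)\|_1$ is continuous, nondecreasing and at most $t_1$ on $[0,\tau]$. Let $h=\lceil\log_2(8t_1)\rceil=O(L)$. Cut $[0,\tau]$ into $2^h$ intervals over which this function grows equally. By monotonicity, $q_y$ moves by at most $1/8$ in $\ell_1$ within each interval. The entries of $B$ lie in $[-1,1]$, so each coordinate of $Bq_y$ also moves by at most $1/8$.

For each level $l\in\{0,\dots,h\}$, group the intervals into $2^l$ consecutive blocks of equal size. Let $\Delta^{y,l}_j$ be the increment of $q_y$ over block $j$. At each grid point, $q_y$ is a sum of at most one increment per level. With Step 1, this gives
$$\xi_i^*\le\frac14+\sum_y\sum_{l=0}^h\max_j\big|(B\Delta^{y,l}_j)_i\big| .$$
By monotonicity, $\sum_j\|\Delta_j^{y,l}\|^2\le\|q_y(\tau)\|^2$ for both the $\ell_1$ and the $\ell_2$ norm. Minkowski's inequality gives $\sum_j\|\Delta_j^{y,l}\|_*^2\le Q^2$. Then (12) yields
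$$\sum_{i\in I}\max_j\,(B\Delta_j^{y,l})_i^2\le\sum_j\|(B\Delta_j^{y,l})_I\|_2^2\le\delta^2Q^2 .$$
The triangle inequality over $y$ and $l$ proves (15).

**Step 4: closing the estimates.** Combine (14) with (15) for $I=S$. Since $\delta L\to0$, we get $Q\le CL\sqrt n$. By (12) and monotonicity, for $u\le\tau$ and large $d$,
$$\|a_y(u)\|^2\le(2Q+1)^2\le Cd/L^3<d/L^2 .$$

Let $S^+$ be the set of $i\in(n,N]$ for which $\|s_i\|_\infty$ reaches $1$ by time $\tau$. At the first such time (13) holds, so $\xi_i^*\ge3/4$. Suppose that $S^+$ contains a set $I$ of size $n$. Then (15) gives
$$\tfrac34\le\tfrac14+C\delta L^2\le\tfrac14+C\sqrt{c_0},$$
which is false for small $c_0$. So $|S^+|<n$.

By continuity, $S(t)\subset[n]\cup S^+$ and the norm bound both persist slightly beyond $\tau$. This forces $\tau=t_1$. Adding the facts beyond $N$, we conclude that
$$\sum_{i\ge1}\sum_y|q_{iy}(t_1)|\le M\sqrt n\,Q+1\le CnL. \tag{16}$$

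**Step 5: from small weights to a small loss.** Let $\ell_i$ be the loss on fact $i$. We claim that on $[0,t_1]$,
$$\ell_i\le\frac C\epsilon\sum_y\big|\mathbb 1\{y=Y_i\}-\pi_{iy}\big|\,\phi'(s_{iy}). \tag{17}$$
If $\ell_i\le4+\log M$, this follows from $\ell_i\le C(1-\pi_{iY_i})$ and $\phi'\ge\epsilon$.

Otherwise the most likely label $z$ has $\phi(s_{iz})-\phi(s_{iY_i})>4$. Since $|\phi(s)|\le|s|$, one of these two scores lies outside $[-2,2]$, where $\phi'=1$. Both $\pi_{iz}$ and $1-\pi_{iY_i}$ are at least $1/M$, so the sum in (17) is at least $1/M$. Meanwhile $\ell_i\le\log M+2\sqrt d\le C/\epsilon$. This proves (17).

Multiply (17) by $(1-\lambda)p_i$, sum over $i$ and integrate over time. By (16) and the monotonicity of the $q_{iy}$,
$$\frac1{t_1}\int_0^{t_1}(1-\lambda)\sum_ip_i\ell_i\,dt\le\frac{CnL}{\epsilon t_1}\le CLn^{1-\alpha}.$$
On the same interval, (9) and the tail bound of Step 1 give $\mathcal J\le\epsilon^2+Md\exp(-L^2/2)\lesssim d^{-2\alpha}$. Since $\mathcal R$ does not increase, its value at $t_1$ is at most its time average. This average is $O(Ln^{1-\alpha})=O(d^{1-\alpha}L^{5\alpha-4})$. $\square$

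### A.6 Layer normalization: proof of Proposition 1

Almost surely the embeddings $e_1,\dots,e_{d-1}$ of the first $d-1$ facts are linearly independent. Choose $W_0$ with $W_0e_i=u_{Y_i}$ for $i<d$. Let $w$ be a unit vector orthogonal to these embeddings, and let $v$ be a unit vector orthogonal to all the $u_y$. Set $W=W_0+\Lambda vw^\top$.

The logits of the first $d-1$ facts do not depend on $\Lambda$. Almost surely every other fact, and almost every background input, has $w^\top e_x\ne0$. The logits of these inputs are bounded by $\beta$ and tend to zero as $\Lambda\to\infty$. By dominated convergence, their contribution to $\mathcal R$ tends to $(1-\lambda)\log M\sum_{i\ge d}p_i$.

Finally, $u_y^\top u_{Y_i}<1$ for $y\ne Y_i$, so the loss on the first $d-1$ facts tends to zero as $\beta\to\infty$. $\square$
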